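# CLEAR made elementary: a short convergence proof for joint least-square re-fitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give an elementary proof of the convergence theorem of Deledalle, Papadakis, Salmon and Vaiter for the covariant least-square re-fitting (CLEAR) of $\ell_1$ analysis solutions. Their algorithm runs a second sequence alongside a primal-dual solver, and the theorem states that this sequence tends to the re-fitted solution. Our argument consists of a monotonicity observation, the normal equations, and one scalar quadratic equation. It needs no Fenchel duality, no dual optimality condition, and no convergence theorem for the second sequence. It covers every extrapolation parameter $\theta\in(0,1]$ and yields a geometric rate. At the endpoint $\theta=0$, which the original statement includes, we prove the result for injective forward operators and show by an example that it is false in general.

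## 1. Introduction.

Sparse regularizations such as the Lasso or the anisotropic total-variation recover the structure of a signal at the cost of shrinking its amplitudes. The amplitudes can be restored by a least-square fit on the support of the solution. However, an iterative solver only approaches that solution, and the supports of its iterates may never be the right one.

To get around this difficulty, Deledalle, Papadakis and Salmon [4] proposed computing the re-fitting jointly with the primal-dual iterations of Chambolle and Pock [3]. With Vaiter, they later placed this algorithm in the CLEAR framework [5]. Its convergence, the main result of [4] and Theorem 21 of [5], is the theorem we re-prove. The two other theorems of [5] are short identities, recalled with their proofs in Appendix A.

The proof in [4, 5] has two stages. First, a mask used by the algorithm is shown to become constant, by means of the limit of the dual variable and its optimality condition. Next, the re-fitting is recast as a saddle-point problem through a Fenchel transform, and the convergence theorem of [3] is applied to that problem. The first stage reappears in [6]. We are not aware of any other proof.

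We keep these two stages and remove the convex analysis from both. The mask becomes constant because a clipped scalar that is steadily pushed upwards ends at its bound. From then on the iteration is affine, and a Rayleigh quotient puts its eigenvalues inside the unit disk. The latter device is classical for quadratic eigenvalue problems [9] and Uzawa-type methods [1]. For primal-dual splitting, the closest work is the local spectral analysis of Liang, Fadili and Peyré [8].

## 2. Background model and notation.

Given $y\in\mathbb R^n$, $\Phi\in\mathbb R^{n\times p}$, $\Gamma\in\mathbb R^{m\times p}$ and $\lambda>0$, the $\ell_1$ analysis estimator is

$$\hat x(y)\in\operatorname*{argmin}_{x\in\mathbb R^p}\ \tfrac12\|\Phi x-y\|_2^2+\lambda\|\Gamma x\|_1 . \tag{1}$$

**2.1. The joint algorithm.** Fix $\sigma,\tau,\beta>0$ with $\sigma\tau\|\Gamma\|_2^2<1$, and $\theta\in[0,1]$. Starting from zero, the algorithm of [5, Eq. (47)] reads

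$$\begin{cases}
z^{k+1}=\Pi(z^k+\sigma\Gamma v^k),\\
x^{k+1}=(\mathrm{Id}+\tau\Phi^\top\Phi)^{-1}\big(x^k+\tau(\Phi^\top y-\Gamma^\top z^{k+1})\big),\\
v^{k+1}=x^{k+1}+\theta(x^{k+1}-x^k),\\[4pt]
\tilde z^{k+1}=P_k(\tilde z^k+\sigma\Gamma\tilde v^k),\\
\tilde x^{k+1}=(\mathrm{Id}+\tau\Phi^\top\Phi)^{-1}\big(\tilde x^k+\tau(\Phi^\top y-\Gamma^\top\tilde z^{k+1})\big),\\
\tilde v^{k+1}=\tilde x^{k+1}+\theta(\tilde x^{k+1}-\tilde x^k).
\end{cases}\tag{2}$$

Here $\Pi$ clips each coordinate to $[-\lambda,\lambda]$. The *mask* $P_k$ is the diagonal matrix whose $i$-th entry is $1$ if $|z^k+\sigma\Gamma v^k|_i\le\lambda+\beta$, and $0$ otherwise. The first three lines are the solver of [3] for (1). As in [5], $x^\star=\hat x(y)$ denotes the limit of $x^k$, whose existence is part of the setting (see Remark 2).

**2.2. Notation.** Let $\mathcal I=\{i:(\Gamma x^\star)_i\ne0\}$ and $\alpha=\min_{i\in\mathcal I}|\Gamma x^\star|_i$, with $\alpha=+\infty$ if $\mathcal I$ is empty. Let $P$ be the diagonal projector that sets the coordinates in $\mathcal I$ to zero, and put $D=P\Gamma$. The columns of $U$ form a basis of $\operatorname{Ker}D$, and

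$$W=\operatorname{Im}D^\top=\operatorname{Ker}U^\top .$$

The matrix $\Phi U$ has full column rank exactly when $\operatorname{Ker}\Phi\cap\operatorname{Ker}D=\{0\}$. We write $M^+$ for the pseudo-inverse of $M$.

**2.3. The re-fitting.** If $J$ is the Jacobian of $\hat x$ at $y$ and $\delta=y-\Phi\hat x(y)$, CLEAR is defined by

$$\mathcal R_{\hat x}(y)=\hat x(y)+\rho J\delta,\qquad \rho=\frac{\langle\Phi J\delta,\delta\rangle}{\|\Phi J\delta\|_2^2},$$

with $\rho=1$ if $\Phi J\delta=0$. The setting of [5, Theorem 21] is that $\Phi U$ has full column rank and that $\hat x$ is given by the local formula of [11],

$$\hat x(y)=U(\Phi U)^+y-\lambda U(U^\top\Phi^\top\Phi U)^{-1}U^\top\Gamma^\top\operatorname{sign}(\Gamma x^\star), \tag{3}$$

in which $U$ and the signs are locally constant for almost all $y$. Then $J=U(\Phi U)^+$. Since $\Phi J$ is an orthogonal projector, $\rho=1$, and since $x^\star\in\operatorname{Im}U$, we have $J\Phi x^\star=x^\star$. The target of the algorithm is therefore, as in [5],

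$$\mathcal R_{\hat x}(y)=U(\Phi U)^+y . \tag{4}$$

## 3. Convergence of the joint re-fitting.

The following statement is [5, Theorem 21], with a rate added and with a condition at $\theta=0$. Proposition 3 shows that this condition cannot be dropped.

**Theorem 1.** *Let $x^\star=\lim x^k$, let $\Phi U$ have full column rank, and let $0<\beta<\sigma\alpha$. If $\theta=0$, suppose also that $\Phi$ is injective. Then $\tilde x^k$ converges to $U(\Phi U)^+y$ at a geometric rate.*

*Proof.* **The mask becomes constant.** Put $g^k=\sigma\Gamma v^k$, so that $g^k\to\sigma\Gamma x^\star$. Clipping ensures $|z_i^k|\le\lambda$.

If $i\notin\mathcal I$, then $|z_i^k+g_i^k|\le\lambda+|g_i^k|\le\lambda+\beta$ for large $k$.

If $i\in\mathcal I$, say with $(\Gamma x^\star)_i>0$ (the other sign is symmetric), then for large $k$ we have $g_i^k>\beta$, and so $z_i^{k+1}\ge\min(\lambda,z_i^k+\beta)$. Thus $z_i^k$ reaches $\lambda$ and stays there, after which $z_i^k+g_i^k>\lambda+\beta$.

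Hence $P_k=P$ for all $k$ from some index $K$ on.

**The remaining iteration has a single fixed point.** For $k\ge K$ we have $\tilde z^{k+1}=P\tilde z^{k+1}$, so $w^k:=\tau\Gamma^\top\tilde z^{k+1}$ lies in $W$. With $A=\tau\Phi^\top\Phi$ and $B=\sigma\tau D^\top D$, the last three lines of (2) become

$$\begin{aligned}
(\mathrm{Id}+A)\tilde x^{k+1}&=\tilde x^k-w^k+\tau\Phi^\top y,\\
w^{k+1}&=w^k+B\big(\tilde x^{k+1}+\theta(\tilde x^{k+1}-\tilde x^k)\big).
\end{aligned}\tag{5}$$

This is the iteration of an affine map of $\mathbb R^p\times W$. A pair $(x,w)$ is fixed if and only if $Dx=0$ and $w=\tau\Phi^\top(y-\Phi x)$. As $W=\operatorname{Ker}U^\top$, this amounts to $x=Uc$ with

$$(\Phi U)^\top(y-\Phi Uc)=0 .$$

These normal equations have the unique solution $c=(\Phi U)^+y$. So there is exactly one fixed point, and its first component is $U(\Phi U)^+y$. By uniqueness, $1$ is not an eigenvalue of the linear part of (5). It remains to show that every eigenvalue $\mu\neq1$ satisfies $|\mu|<1$.

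**The eigenvalues lie in the unit disk.** A complex eigenvector $(x,w)$ for $\mu$ satisfies

$$w=x-\mu(\mathrm{Id}+A)x,\qquad(\mu-1)w=\big(\mu+\theta(\mu-1)\big)Bx .$$

The first equation forces $x\ne0$, so we may take $\|x\|_2=1$. Eliminating $w$ and taking the Hermitian product with $x$ gives

$$(\mu-1)\big((1+a)\mu-1\big)+b\big(\mu+\theta(\mu-1)\big)=0, \tag{6}$$

where $a=\tau\|\Phi x\|_2^2\ge0$ and $b=\sigma\tau\|Dx\|_2^2\in[0,1)$. Moreover $a+\theta b>0$. Indeed, if $a=0$, then $\Phi$ is not injective, so $\theta>0$, and $b>0$ because $\operatorname{Ker}\Phi\cap\operatorname{Ker}D=\{0\}$.

- If $\mu$ is not real, the two roots of (6) are $\mu$ and $\bar\mu$. Their product is $|\mu|^2=\dfrac{1-\theta b}{1+a}<1$.
- If $\mu>1$, the first term of (6) is positive and the second is nonnegative, which is impossible.
- If $\mu\le-1$, the left side of (6) is at least $(\mu-1)^2+(2\mu-1)=\mu^2>0$, which is impossible.

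The spectral radius is thus less than $1$, and (5) converges geometrically to its fixed point. ∎

*Remark* 2. The only fact about the solver's convergence used above is $x^k\to x^\star$, which defines $x^\star$. The proof in [5] takes this fact as given too, together with the convergence of $z^k$. When (1) has a minimizer, the limit is known to exist for $\theta=1$ [3, Theorem 1], for $\theta>1/2$ [2, Theorem 2], and for $0<\theta\le1/2$ when

$$\sigma\tau\|\Gamma\|_2^2<\frac{4\theta(2-\theta)}{1-2\theta+9\theta^2-4\theta^3}$$

[10, Theorem 1.2]. Under the step-size condition of Subsection 2.1, these results cover all $\theta\in[1/8,1]$. We make no claim about the existence of the limit in the remaining cases. Theorem 1 applies whenever it exists.

## 4. Limitations and comparisons with related approaches.

**4.1. The endpoint $\theta=0$.** Without extrapolation, the solver itself may fail to converge [7]. The next example shows that the re-fitting can fail even when the solver converges, and for a whole interval of observations. The statement of [5, Theorem 21] therefore needs a correction at $\theta=0$.

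**Proposition 3.** *Take $\theta=0$, $\lambda=\tau=1$, $\sigma=1/6$, $\beta=1/2$, $y\in[12,18]$ and*

$$\Phi=\begin{pmatrix}1&0\end{pmatrix},\qquad\Gamma=\begin{pmatrix}1&1\\2&-1\\0&1\end{pmatrix}.$$

*Then $\sigma\tau\|\Gamma\|_2^2<1$, and $x^k$ converges to the unique solution of (1). This solution satisfies (3), $\Phi U$ has full column rank, and $\beta<\sigma\alpha$. Yet $\tilde x^k$ does not converge to $\mathcal R_{\hat x}(y)$.*

*Proof.* We have $\|\Gamma\|_2^2=4+\sqrt2<6$. Put $t=y/12\in[1,3/2]$. The first iteration gives $z^1=\tilde z^1=0$ and $x^1=\tilde x^1=(y/2,0)$. Hence $z^1+\sigma\Gamma x^1=(t,2t,0)$ and $P_1=\operatorname{diag}(1,0,1)$.

By induction, for $k\ge1$ we have $z^{k+1}=(1,1,0)$ and $x^k=(\xi_k,0)$, where $\xi_{k+1}=(\xi_k+y-3)/2$. The sequence $\xi_k$ increases from $y/2\ge6$ to $y-3$. It follows that $P_k=\operatorname{diag}(0,0,1)$ for $k\ge2$, and that

$$x^\star=(y-3,0),\qquad\mathcal I=\{1,2\},\qquad U=(1,0)^\top,\qquad\Phi U=1,\qquad\sigma\alpha\ge3/2 .$$

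The objective in (1) is at least $\frac12(x_1-y)^2+3|x_1|+|x_2|$, with equality when $x_2=0$. So $x^\star$ is its unique minimizer. It satisfies (3), and its re-fitting is $(y,0)$.

Let $u_k$ be the second coordinate of $\tilde x^k$, and $q_k$ the third coordinate of $\tilde z^k$. From $\tilde z^2=(t,0,0)$ we get $(u_2,q_2)=(-t,0)$. For $k\ge2$,

$$q_{k+1}=q_k+u_k/6,\qquad u_{k+1}=u_k-q_{k+1}.$$

The quantity $H_k=u_k^2+u_kq_k+6q_k^2$ is conserved, since

$$H_{k+1}=u_ku_{k+1}+6q_{k+1}^2=u_k^2+q_{k+1}(6q_{k+1}-u_k)=u_k^2+6q_kq_{k+1}=H_k .$$

If $u_k\to0$, then $q_{k+1}=u_k-u_{k+1}\to0$, which contradicts $H_k=t^2\ge1$. ∎

**4.2. Comparisons with earlier arguments.**

**The original proof.** In [4, 5], the convergence of the second sequence is delegated to the general theorem of [3], after a lemma has put the re-fitting in saddle-point form. That theorem concerns $\theta=1$ only. Replacing it by the Lyapunov analyses of [2, 10] would extend the range, at the price of several pages of estimates, and would still miss small $\theta$ when $\sigma\tau\|\Gamma\|_2^2$ is close to $1$. Equation (6) replaces both the lemma and the imported theorem, for all $\theta\in(0,1]$ at once.

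**Local spectral analysis.** In [8], finite identification is proved for $\theta=1$ under a non-degeneracy condition. For locally polyhedral problems and $\theta\in(0,1]$, the spectrum of the linearized iteration is computed by a singular value decomposition [8, Lemma 3.8(ii)]. The eigenvalues other than $1$ found there, like those of the scalar example in [2, Section 7], solve (6) with $a=0$. Here the data term contributes a matrix $A$ that need not commute with $B$, and the Rayleigh quotient avoids having to diagonalize either one.

## 5. Conclusion.

We have proved the convergence of the joint re-fitting of $\ell_1$ analysis solutions using only a clipped scalar recursion and linear algebra. The proof also identifies the role of the parameters: $\beta$ makes the mask constant, while $a+\theta b>0$ provides the damping. The damping can vanish only when $\theta=0$ and $\Phi$ has a kernel, and in that case the re-fitting may oscillate forever.

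## Appendix A. The two other theorems of [5].

Neither result is used in the proof of Theorem 1. The arguments below are those of [5] in condensed form, and we claim no novelty for them.

**A.1. The closed form of CLEAR (Theorem 6).** Let $J$ be the Jacobian of $\hat x$ at $z$, and let $\delta=z-\Phi\hat x(z)$. One minimizes $\|z-\Phi h(z)\|_2$ over the affine maps $h$ whose Jacobian is a multiple $\rho J$ of $J$ and which send $\Phi\hat x(z)$ to $\hat x(z)$. These maps are

$$h(y)=\hat x(z)+\rho J(y-\Phi\hat x(z)),$$

and for them $z-\Phi h(z)=\delta-\rho\Phi J\delta$. If $\Phi J\delta\ne0$, orthogonal projection gives the unique optimum $\rho=\langle\Phi J\delta,\delta\rangle/\|\Phi J\delta\|_2^2$. Otherwise every $\rho$ is optimal, in particular $\rho=1$.

**A.2. The identity $J\Phi\hat x(y)=\hat x(y)$ (Theorem 20).** Let $G$ be convex and positively 1-homogeneous, hence subadditive. Suppose that $E_y(u)=F(y-\Phi u)+G(u)$ has a unique minimizer $\hat x(y)$ for each $y$, and write $x=\hat x(y)$. For $0<\varepsilon<1$ and every $u$,

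$$E_{y-\varepsilon\Phi x}(u)+\varepsilon G(x)\ \ge\ E_y(u+\varepsilon x)\ \ge\ E_y(x),$$

with equality throughout at $u=(1-\varepsilon)x$. Thus $\hat x(y-\varepsilon\Phi x)=(1-\varepsilon)x$. Differentiating at $\varepsilon=0$ gives $J\Phi x=x$ wherever $\hat x$ is differentiable.
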